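# Speed-Gradient Identification of a FitzHugh–Nagumo Network Can Take Exponentially Long in the Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed-gradient algorithm of Rybalko and Fradkov estimates the parameters of a FitzHugh–Nagumo network from two sums of measured signals, so its order is independent of the number $N$ of neurons. We ask how its running time depends on $N$. Suppose that the isolated neuron has a hyperbolic attracting cycle of frequency $\omega$, and let $\rho$ be the distance from the real axis to the nearest singularity of this cycle in complex time. Large rings carry a rotating wave, stable for suitable couplings, on which a fixed gain needs time at least $e^{4\omega\rho N}$, up to a power of $N$, to halve the worst initial error. If the nearest singularity is unique up to periodicity and conjugation, this exponent is exact. It is then also the worst exponent over all graphs with polynomially weak coupling and all regimes in which every neuron stays near the cycle. The uniqueness condition is proved for asymmetric relaxation oscillations with sufficiently slow recovery, where $\rho\to\pi/3$. Finally, for certain periodic regimes of complete graphs with unknown coupling, every estimator needs an exponentially long record in white noise, even if it uses all individual potentials.

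## 1 Introduction

A network model of excitable cells can be compared with an experiment only after its parameters have been fitted to recordings. A convergence theorem shows that a fitting procedure succeeds eventually. Recordings are finite, however, so one also needs to know how long the procedure takes, especially when the network is large.

We study this question for diffusively coupled FitzHugh–Nagumo (FHN) neurons (FitzHugh 1961; Nagumo et al. 1962). Rybalko and Fradkov (2025) sum the equations of all neurons, which cancels the couplings, and filter the result. They obtain a regression with five unknown coefficients for any number of neurons. Their speed-gradient estimates converge under a bound on the coupling and a persistent excitation (PE) condition, which they check numerically for five neurons.

Related work treats two neurons (Rybalko and Fradkov 2023) and bounded disturbances (Rybalko and Fradkov 2026). Nechaeva and Plotnikov (2026) apply regressor extension and mixing to a single neuron and prove that a nonconstant periodic voltage gives PE. For general gradient algorithms, convergence rates have been estimated by Bitmead et al. (1986) and Chitour et al. (2020), with the level of excitation taken as given. The connection between PE and the number of spectral lines is classical (Boyd and Sastry 1986). For collectively oscillating networks of a different neuron model, Ratas and Pyragas (2026) observe that estimation improves with network size.

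Our approach combines several known ideas. A sum of equally delayed copies of an analytic periodic signal is a trapezoidal rule, so it is exponentially close to a constant (Trefethen and Weideman 2014). The exponent is set by complex singularities, which for Liénard equations were studied by Smith (1953) and Filipuk and Halburd (2009). Equal delays occur in long waves near a uniform oscillation (Kopell and Howard 1973; Ermentrout 1985).

The main work is to bound the cancellation from the other side, in the presence of couplings that are exponentially larger than the signal that survives. For this we continue the whole network to within $1/N$ of the singularities and prove a power-sum estimate from the Turán–Nazarov inequality. To our knowledge, the dependence of this algorithm's identification time on $N$ has not been determined before.

## 2 FHN neural network model

Let $X_k=(u_k,v_k)$ be the state of neuron $k$. The network is
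$$
\dot X_k=F(X_k)+\sigma B\sum_{j=1}^N A_{kj}(X_j-X_k),\qquad
F(u,v)=\begin{pmatrix}u-u^3/3-v+I_{ext}\\ \varepsilon(u-a-bv)\end{pmatrix}. \tag{1}
$$
Here $\varepsilon,b,\sigma>0$, $A$ is the adjacency matrix of a simple undirected graph, and $B$ is a real $2\times2$ matrix. The measured signals are $y_k=cu_k$, with $c>0$ unknown.

Put $S=\sum y_k$, $S_3=\sum y_k^3$ and $p=d/dt$. Summing (1) and eliminating $\sum v_k$ gives
$$
(\theta_2^*p+\theta_4^*)S_3=(p^2-\theta_1^*p-\theta_3^*)S-\theta_5^*, \tag{2}
$$
where
$$
\theta^*=\Big(1-\varepsilon b,\ -\frac1{3c^2},\ \varepsilon(b-1),\ -\frac{\varepsilon b}{3c^2},\ Nc\varepsilon(a+bI_{ext})\Big)^{\mathrm T}.
$$
With the filter $W(p)=1/((\tau_1p+1)(\tau_2p+1))$, $\tau_i>0$, define
$$
y^*=p^2WS,\qquad z=(x_1,x_2,x_3,x_4,1)^{\mathrm T}=(pWS,\ pWS_3,\ WS,\ WS_3,\ 1)^{\mathrm T}.
$$
We consider steady regimes: the solution of (1) and the filter states are bounded on the whole real axis. Then $y^*=\theta^{*\mathrm T}z$ holds exactly.

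**Standing assumption.** The isolated neuron $\dot X=F(X)$ has a hyperbolic attracting cycle $X^0(t)=(u^0(t),v^0(t))$ of minimal period $T=2\pi/\omega$.

Let $|\operatorname{Im}t|<\rho$ be the widest strip to which $X^0$ extends analytically, and put
$$
\Lambda=\omega\rho .
$$
A hat denotes Fourier coefficients. The letter $C$ denotes positive constants that may change from line to line. They may depend on the fixed data of the model and the algorithm, but not on $N$, the graph or the network solution.

**Proposition 1.** *The number $\rho$ is positive and finite. Each boundary line of the strip contains a finite, nonzero number of singular points per period. Near such a point $t_*$, the cycle is a convergent Laurent series in $(t-t_*)^{1/2}$, the component $v^0$ is bounded, and*
$$
u^0(t)=\pm\sqrt{3/2}\,(t-t_*)^{-1/2}\big(1+O(t-t_*)\big). \tag{3}
$$
*Moreover, $|\hat X^0_n|\le Ce^{-\Lambda|n|}$. Under the condition*

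**(U)** *each boundary line contains exactly one singular point per period,*

*we have*
$$
|\hat u^0_n|\sim\sqrt{\frac{3\omega}{2\pi n}}\;e^{-\Lambda n},\qquad n\to+\infty. \tag{4}
$$

The proof is given in Appendix B. Condition (U) is verified for relaxation oscillations in Section 4.

## 3 Identification time of FHN neural network model

The algorithm is $\dot\theta=-\Gamma(\theta^{\mathrm T}z-y^*)z$, with a fixed symmetric positive definite gain $\Gamma$. Its error $e=\theta-\theta^*$ satisfies
$$
\dot e=-\Gamma zz^{\mathrm T}e. \tag{5}
$$
The norm $\|e\|=(e^{\mathrm T}\Gamma^{-1}e)^{1/2}$ does not increase. Define the **identification time** by
$$
t_{id}=\inf\big\{t>0:\ \|e(t_0+t)\|\le\tfrac12\|e(t_0)\|\ \text{ for all }t_0\text{ and }e(t_0)\big\}.
$$
The PE condition requires numbers $L,\alpha>0$ such that
$$
\int_t^{t+L}zz^{\mathrm T}ds\ge\alpha I\quad\text{for all }t. \tag{6}
$$

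For stability we use a master stability condition in the sense of Pecora and Carroll (1998).

**(S)** The system $\dot\phi=(DF(X^0(t))-\mu B)\phi$ is asymptotically stable for $0<\mu\le4\sigma$, and its Floquet exponent $\ell(\mu)$ with $\ell(0)=0$ satisfies $\ell'(0)<0$.

If $B=I$, both exponents are simply shifted by $-\mu$, so (S) holds for every $\sigma>0$.

**Theorem 1.** *Fix $B$ and $\sigma_0>0$, and let the graph be the nearest-neighbour ring. For all sufficiently large $N$ and all $0<\sigma\le\sigma_0$, system (1) has a rotating wave*
$$
X_k(t)=Y(\nu t+2\pi k/N),\qquad |\nu-\omega|+\max_\varphi|Y(\varphi)-X^0(\varphi/\omega)|\le CN^{-2},
$$
*where $Y$ is $2\pi$-periodic. It has the following properties.*

1. *With a constant $C$ independent of the gain,*
$$
t_{id}\ge\frac{e^{4\Lambda N}}{CN^2\|\Gamma\|}.
$$
2. *If (U) holds, then $z$ is PE and $t_{id}\le N^Ce^{4\Lambda N}$.*
3. *If $\sigma$ is fixed and (S) holds, the wave is orbitally asymptotically stable for all sufficiently large $N$.*

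The proof is given in Appendix C.

**Remark 1.** Take $B=I$ and assume (U). The quadratic form that measures the coupling in Rybalko and Fradkov (2025) is then nonpositive, so all hypotheses of their convergence theorem hold on the wave. The same ring also has the synchronous solution $X_k=X^0$, on which $t_{id}\le N^C$ by (4) and Lemma 2 below. The waveforms of individual neurons in these two regimes differ by only $O(N^{-2})$.

Under weak coupling, no other graph or firing pattern near the cycle has a larger exponent.

**Theorem 2.** *Fix $B$ and assume (U). There are $r_0,K,C>0$ with the following property for all sufficiently large $N$. Take any graph on $N$ vertices, any $0<\sigma\le N^{-K}$, and any solution of (1) whose neurons all stay within distance $r_0$ of the cycle for all real $t$. Then $z$ is PE and*
$$
t_{id}\le N^Ce^{4\Lambda N}.
$$
*The supremum of $t_{id}$ over these networks and solutions is $\exp(4\Lambda N+O(\log N))$.*

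The solution need not be periodic or phase locked. The proof is given in Appendix D.

One might hope to avoid the slowdown by using the individual signals instead of their sums. If the coupling is unknown, this is impossible in general.

**Theorem 3.** *Fix $b'\in(0,b)$. For all sufficiently large $N$ there is a network (1) on the complete graph, with $\sigma=1/N$, the original $c$ and $I_{ext}$, and parameters*
$$
b_N=b'+O(e^{-\Lambda N}),\quad \varepsilon_N=\varepsilon+O(e^{-\Lambda N}),\quad a_N=O(1),\quad B_N=O(1),
$$
*which has a periodic solution satisfying*
$$
|y_k(t)-cu^0(t+kT/N)|\le Ce^{-\Lambda N}\quad\text{for all }k\text{ and }t. \tag{7}
$$
*Consider the solutions for two different fixed values of $b'$, and observe every $y_k$ in independent additive white noise of unit intensity. Any test that distinguishes them with both error probabilities at most $1/4$ needs a record of length at least $e^{2\Lambda N}/(CN)$.*

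The proof is given in Appendix E. We do not claim that these solutions are stable.

**Remark 2.** Calibrating the sensors halves the exponent in Theorems 1 and 2. If $c$ is known, the identity $\theta_4^*=(1-\theta_1^*)\theta_2^*$ gives
$$
y^*-\theta_2^*(x_2+x_4)=\theta_1^*(x_1-\theta_2^*x_4)+\theta_3^*x_3+\theta_5^* .
$$
For this regression, the vectors $\xi$ in Lemma 2 satisfy $\xi_2=0$ and $\xi_4=-\theta_2^*\xi_1$. The polynomial $Q_\xi$ then has degree at most one, so a single harmonic suffices: $N$ in Appendix C and $n_1$ in Appendix D. For the lower bound one cancels only the mean of $\xi^{\mathrm T}z$. The same proofs therefore give $2\Lambda$ in place of $4\Lambda$, which is the exponent in Theorem 3.

## 4 Results for relaxation oscillations

For slow recovery we can verify the assumptions and compute the exponent. Put $J=a+bI_{ext}$, and let $-\Omega_0=-2.338\ldots$ be the first zero of the Airy function.

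**Theorem 4.** *Fix $a,b,I_{ext}$ with $0<|J|<1-2b/3$. For all sufficiently small $\varepsilon$, the relaxation cycle satisfies the standing assumption and condition (U). As $\varepsilon\to0$,*
$$
\rho=\frac\pi3-\frac{4\pi\Omega_0}{27}\Big(1-\frac{2b}3+|J|\Big)^{2/3}\varepsilon^{2/3}+o(\varepsilon^{2/3}).
$$
*Consequently, on the wave of Theorem 1,*
$$
\lim_{N\to\infty}\frac{\log t_{id}}N=\frac{8\pi^2}{3T}\big(1+O(\varepsilon^{2/3})\big).
$$

The proof is given in Appendix F.

Both experiments of Rybalko and Fradkov (2025) satisfy the inequality on $J$, with $(b,J)=(0.8,\,0.1)$ and $(0.6,\,0.075)$. Our threshold on $\varepsilon$ is not explicit, so we make no claim for their particular values of $\varepsilon$.

**Remark 3.** Condition (U) cannot simply be omitted. If $J=0$, the symmetry $(u,v-I_{ext})\mapsto-(u,v-I_{ext})$ shifts the relaxation cycle by half a period. By the local uniqueness in Appendix C, it acts on $Y$ in the same way. For even $N$ the wave then has $S=S_3=0$, and $t_{id}=\infty$.

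## 5 Conclusion

Summation makes the order of the speed-gradient algorithm independent of $N$, but it can also cancel almost all of the excitation. On a rotating wave, only harmonics whose numbers are multiples of $N$ survive. Five regression coefficients require two of them. Under (U), the energy of the second is $e^{-4\omega\rho N}$ up to a power of $N$, and this determines the identification time. The same exponent is the worst one for polynomially weakly coupled networks near the cycle.

Two questions remain open: the worst exponent over all graphs at fixed coupling strength, and the range of (U) outside the relaxation regime.

## Appendix A. Identification time of the speed-gradient method

The first lemma collects standard energy estimates. We write $|\cdot|$ for the Euclidean norm.

**Lemma 1.** *For every $\xi$ with $|\xi|=1$,*
$$
t_{id}\ge\big(2\|\Gamma\|\sup_t|\xi^{\mathrm T}z|^2\big)^{-1}.
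$$
*If (6) holds and $|z|\le\bar z$, then*
$$
t_{id}\le L\Big(1+\frac{(1+\|\Gamma\|\bar z^2L)^2}{\alpha\lambda_{\min}(\Gamma)}\Big).
$$

*Proof.* Let $e(0)=\xi$ and $f=e-\xi$. Then
$$
\frac d{dt}\|f\|^2=-2(z^{\mathrm T}f)^2-2(z^{\mathrm T}f)(z^{\mathrm T}\xi)\le\tfrac12(z^{\mathrm T}\xi)^2.
$$
Halving $\|e\|$ requires $\|f\|^2\ge\|\xi\|^2/4\ge1/(4\|\Gamma\|)$. This gives the first bound.

For the second, put $\delta=z^{\mathrm T}e$. On $[t_0,t_0+L]$,
$$
z(t)^{\mathrm T}e(t_0)=\delta(t)+z(t)^{\mathrm T}\Gamma\int_{t_0}^tz\delta\,ds.
$$
Taking $L^2$ norms gives $\int\delta^2\ge\beta\|e(t_0)\|^2$, where $\beta=\alpha\lambda_{\min}(\Gamma)/(1+\|\Gamma\|\bar z^2L)^2$. Since $d\|e\|^2/dt=-2\delta^2$, each window multiplies $\|e\|$ by at most $\exp(-\beta)$. Hence $\lceil1/\beta\rceil$ windows suffice. ∎

For $\xi\in\mathbb R^5$ write $\xi'=(\xi_1,\dots,\xi_4)$, and define
$$
Q_\xi(s)=(\xi_1s+\xi_3)(\theta_2^*s+\theta_4^*)+(\xi_2s+\xi_4)(s^2-\theta_1^*s-\theta_3^*),
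$$
$$
H(s)=(\theta_2^*s+\theta_4^*)(\tau_1s+1)(\tau_2s+1).
$$
The cubic $H$ has no zeros on the imaginary axis. By (2),
$$
H(p)\,\xi^{\mathrm T}z=Q_\xi(p)S+\theta_4^*\xi_5-\theta_5^*\xi_4. \tag{A1}
$$

**Lemma 2.** *Suppose that $|z|\le CN$, that $\nu\in[\omega/2,2\omega]$, and that $n_1\ne n_2$ are integers in $[1,3N]$. For every unit vector $\xi$, either $|\xi^{\mathrm T}z|\ge1/2$ at all times, or*
$$
\max_{j=1,2}|Q_\xi(in_j\nu)|\ge C^{-1}N^{-4}. \tag{A2}
$$
*If, in addition, the solution is $2\pi/\nu$-periodic and $|\hat S_{n_1}|,|\hat S_{n_2}|\ge m$ with $0<m\le1$, then $z$ is PE and $t_{id}\le N^Cm^{-2}$ for large $N$.*

*Proof.* At the root $s=-\varepsilon b$ of $\theta_2^*s+\theta_4^*$, the quadratic $s^2-\theta_1^*s-\theta_3^*$ equals $\varepsilon\ne0$. The two polynomials are therefore coprime, and $\xi'\mapsto Q_\xi$ is an injective linear map independent of $N$. Lagrange interpolation at $\pm in_1\nu,\pm in_2\nu$ gives
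$$
|\xi'|\le CN^3\max_j|Q_\xi(in_j\nu)|.
$$
If $|\xi'|$ is below a small enough multiple of $1/N$, then $|\xi^{\mathrm T}z|\ge|\xi_5|-CN|\xi'|\ge1/2$. Otherwise (A2) follows.

In the periodic case, (A1) shows that harmonic $n\ne0$ of $\xi^{\mathrm T}z$ has coefficient
$$
\hat S_n\,Q_\xi(in\nu)/H(in\nu). \tag{A3}
$$
Parseval's identity gives (6) with $L=2\pi/\nu$ and $\alpha=N^{-C}m^2$. Lemma 1 completes the proof. ∎

## Appendix B. FHN trajectories in complex time

*Proof of Proposition 1.* Analyticity and compactness of the cycle give $\rho>0$. Continue the cycle along a vertical line $t=s+iq$.

Choose a real-smooth function $\chi:\mathbb C\to\mathbb C$ with $\chi(u)=1/u$ for $|u|\ge1$, and put $V=v-3\varepsilon\chi(u)$. For $|u|>1$,
$$
\dot V=-\varepsilon(a+bv)+3\varepsilon/u-3\varepsilon(v-I_{ext})/u^2 .
$$
For $|u|\le1$, both $\dot u$ and $\dot v$ are $O(1+|v|)$. Hence $|dV/dq|\le C(1+|V|)$ everywhere, and $|v|\le Ce^{C|q|}$ as long as the continuation exists.

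If $\rho=\infty$, this bound makes the periodic entire function $v^0$ a trigonometric polynomial. The second FHN equation then makes $u^0$ a nonconstant trigonometric polynomial. The highest harmonic of $(u^0)^3$ cannot cancel in the first equation. Thus $\rho<\infty$.

Suppose that a vertical continuation stops at $t_*$. The solution leaves every compact set and $V$ has a limit, so $u\to\infty$ and $v\to v_*\in\mathbb C$. With $\zeta=1/u$ as the independent variable,
$$
\frac{dt}{d\zeta}=\frac{3\zeta}{1-3\zeta^2+3(v-I_{ext})\zeta^3},\qquad
\frac{dv}{d\zeta}=\frac{3\varepsilon(1-(a+bv)\zeta)}{1-3\zeta^2+3(v-I_{ext})\zeta^3}. \tag{B1}
$$
This system is regular at $(\zeta,t,v)=(0,t_*,v_*)$. Its local first integrals are constant along our trajectory, so the trajectory lies on the integral curve through that point. On this curve $t-t_*=\frac32\zeta^2(1+O(\zeta^2))$. Inversion gives the convergent expansion and (3).

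In particular, the boundary singularities are isolated, so there are finitely many per period. Maximality of the strip and conjugation symmetry give at least one on each line.

By (3), the $L^1$ norms of $X^0$ over horizontal periods are bounded throughout the strip. Shifting the contour gives $|\hat X^0_n|\le Ce^{-\Lambda|n|}$.

Under (U), let $t_*$ be the singular point on the lower line. For a suitable $c_*$ with $|c_*|=\sqrt{3\omega/2}$, the function
$$
u^0(t)-c_*\big(1-e^{i\omega(t-t_*)}\big)^{-1/2}
$$
extends continuously to that line and is absolutely continuous on it. Its Fourier coefficients for $n>0$ are therefore $O(n^{-1}e^{-\Lambda n})$. The Taylor coefficients of $(1-x)^{-1/2}$ are asymptotic to $(\pi n)^{-1/2}$, which proves (4). ∎

Let $D(t)$ be the distance from $t$ to the set of boundary singularities. Proposition 1 gives, throughout the strip,
$$
|u^0|^2\le\frac3{2D}+C,\qquad |X^0|\le CD^{-1/2},\qquad |\ddot X^0|\le CD^{-5/2}. \tag{B2}
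$$
Put $\rho_N=\rho-1/N$.

**Lemma 3.** *Fix $C_0$. Consider a real solution of (1), real numbers $t_0,s_1,\dots,s_N$, and $0<\eta\le C_0N^{-2}$. Write $Z_k(q)=X^0(s_k+iq)$ and $D_k=D(s_k+iq)$. Suppose that for all $k$ and $|q|\le\rho_N$,*
$$
|X_k(t_0)-Z_k(0)|\le\eta,\qquad
\sigma\sum_jA_{kj}\big(1+(D_k/D_j)^{3/2}\big)\le C_0,
$$
$$
\sigma\Big|\sum_jA_{kj}(Z_j-Z_k)\Big|\le\eta D_k^{-5/2}.
$$
*Then, for large $N$, the solution continues along $t_0+iq$ for $|q|\le\rho_N$, and*
$$
|X_k(t_0+iq)-Z_k(q)|\le C\eta D_k^{-3/2}\log N. \tag{B3}
$$

*Proof.* By conjugation it suffices to take $q\ge0$. Put $d=\rho-q$ and $w_k=(d+D_k)^{-3/2}$. Since $D_k^2-d^2$ is a nonnegative constant, $w_k$ is comparable to $D_k^{-3/2}$ and
$$
\frac{dw_k}{dq}=\frac{3w_k}{2D_k}.
$$

Let $f_k=|X_k(t_0+iq)-Z_k(q)|$. While all $f_k\le1$, equation (1) and (B2) give, for upper right derivatives,
$$
f_k'\le\Big(\frac3{2D_k}+Cd^{-1/2}\Big)f_k+C\sigma\sum_jA_{kj}(f_j+f_k)+C\eta D_k^{-5/2}.
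$$
The weight cancels the term $3/(2D_k)$. Thus $E=\max_kf_k/w_k$ satisfies
$$
E'\le Cd^{-1/2}E+C\eta/d,\qquad E(0)\le C\eta .
$$
Gronwall's inequality gives $E\le C\eta\log N$ for $d\ge1/N$. Hence $f_k\le CN^{-1/2}\log N<1$ for large $N$. The estimate and the continuation therefore extend to $q=\rho_N$. ∎

If the hypotheses hold for every $t_0$ in an interval, the vertical continuations form one analytic solution on the corresponding rectangle.

## Appendix C. Proof of Theorem 1

**Existence.** Put $Y^0(\varphi)=X^0(\varphi/\omega)$. On $2\pi$-periodic functions, consider the map
$$
(Y,\nu)\mapsto\big(\nu Y'-F(Y),\ \langle (Y^0)',Y-Y^0\rangle_{L^2}\big)
$$
from $H^1\times\mathbb R$ to $L^2\times\mathbb R$. Its derivative at $(Y^0,\omega)$ is invertible because the cycle is hyperbolic.

Suppose that $G(Y,\nu)$ has sufficiently small norm and Lipschitz constant near this point. The contraction principle then gives a solution of $\nu Y'=F(Y)+G(Y,\nu)$, locally unique under the phase condition, with
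$$
\|Y-Y^0\|_{H^1}+|\nu-\omega|\le C\|G(Y^0,\omega)\|_{L^2}. \tag{C1}
$$

For the ring, put $h=2\pi/N$ and
$$
G=\sigma B\big(Y(\cdot+h)-2Y+Y(\cdot-h)\big).
$$
As an operator from $H^1$ to $L^2$, this has norm $O(h)$. Its value at $Y^0$ is $O(h^2)$. This proves existence, uniformly in $\sigma\le\sigma_0$.

**High harmonics.** For each real $t_0$, apply Lemma 3 with $s_k=(\nu t_0+kh)/\omega$ and $\eta=CN^{-2}$. Neighbouring $s_k$ differ by $T/N$ modulo $T$, and $D\ge1/N$. Hence $D$ changes by at most a factor $1+T$ between neighbours, which gives the second hypothesis. The third follows from the bound on $\ddot X^0$ in (B2).

The integral of $D^{-3/2}$ over a period of the line $\operatorname{Im}t=-\rho_N$ is $O(N^{1/2})$. Taking Fourier coefficients in (B3), we find for the first component of $Y$ that
$$
\hat u_ne^{n\nu\rho_N}=\hat u^0_ne^{n\omega\rho_N}+O(N^{-3/2}\log N), \tag{C2}
$$
uniformly in $n\ge1$. Note that $N\nu\rho_N=\Lambda N+O(1)$. On the wave, $\hat S_n=cN\hat u_n$ if $N$ divides $n$, and $\hat S_n=0$ otherwise.

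**Part 1.** The right side of (C2) is bounded, so
$$
\sum_{m\ge2}|\hat S_{mN}|\le CNe^{-2\Lambda N}.
$$
Choose a unit $\xi\in\mathbb R^5$ such that $\xi^{\mathrm T}z$ has zero mean and $Q_\xi(iN\nu)=0$. These are three real linear conditions. The ratio $Q_\xi/H$ is uniformly bounded on the imaginary axis. Therefore (A3) gives $|\xi^{\mathrm T}z|\le CNe^{-2\Lambda N}$, and Lemma 1 proves the claim.

**Part 2.** For $n=N$ and $n=2N$, the main term in (C2) has order $N^{-1/2}$ by (4), so it dominates the error. Thus
$$
|\hat S_{mN}|\ge C^{-1}N^{1/2}e^{-m\Lambda N},\qquad m=1,2.
$$
Lemma 2 proves the claim.

**Part 3.** Write the variational equation on the wave as $\dot\psi=\mathcal A(t)\psi$. Its Floquet exponents, with algebraic multiplicity, are the eigenvalues of $-d/dt+\mathcal A$ on periodic functions. The substitution $\psi_k=e^{i\kappa k}\phi(\nu t+kh)$, with $\kappa\in h\mathbb Z\cap(-\pi,\pi]$, splits this operator into
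$$
\mathcal L_{\kappa,N}\phi=-\nu\phi'+DF(Y)\phi+\sigma B\big(e^{i\kappa}\phi(\cdot+h)-2\phi+e^{-i\kappa}\phi(\cdot-h)\big).
$$
Exponents are defined modulo $i\nu$. Their real parts are uniformly bounded, because $d/d\varphi$ is skew-adjoint and the other terms are bounded. It is therefore enough to examine a fixed rectangle $0\le\operatorname{Re}\lambda\le C$, $|\operatorname{Im}\lambda|\le2\omega/3$.

As $N\to\infty$, the operators converge in norm from $H^1$ to $L^2$, locally uniformly in complex $\kappa$, to
$$
-\omega\,d/d\varphi+DF(Y^0)-2\sigma(1-\cos\kappa)B .
$$
Fix a small $\kappa_0>0$. For $\kappa_0\le|\kappa|\le\pi$, condition (S) and compactness exclude eigenvalues from the rectangle when $N$ is large.

For $|\kappa|\le\kappa_0$, the only candidate is a simple eigenvalue $\lambda_N(\kappa)$ near zero. It is analytic in $\kappa$ and converges, with its derivatives, to $\ell(2\sigma(1-\cos\kappa))$. The eigenfunction $Y'$ gives $\lambda_N(0)=0$. For real $\kappa$, the function $\operatorname{Re}\lambda_N$ is even by conjugation, and it is strictly concave on $[-\kappa_0,\kappa_0]$ because $\ell'(0)<0$. It is therefore negative for $\kappa\ne0$.

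Thus the multiplier $1$ is simple and all other multipliers lie inside the unit circle. ∎

## Appendix D. Proof of Theorem 2

We use the Turán–Nazarov inequality (Nazarov 1994). There is an absolute constant $C_*$ such that, for a trigonometric polynomial $P$ with at most $m$ terms and a set $\mathcal Z$ of normalized measure $|\mathcal Z|>0$ on the circle,
$$
\sum_n|\hat P_n|\le(C_*/|\mathcal Z|)^{m-1}\sup_{\mathcal Z}|P|. \tag{D1}
$$

**Lemma 4.** *Fix an integer $n_0\ge0$. For large $N$ and any real $\varphi_1,\dots,\varphi_N$, put $p_n=\sum_ke^{in\varphi_k}$. There are distinct integers*
$$
n_0<n_1\le N+n_0,\qquad n_0<n_2\le2N+n_0
$$
*with $|p_{n_1}|,|p_{n_2}|\ge N^{-C}$, where $C$ depends only on $n_0$.*

*Proof.* Let $R(\varphi)$ be $\prod_k|e^{i\varphi}-e^{i\varphi_k}|^2$, normalized to have mean $\langle R\rangle=1$. It is nonnegative and has degree $N$, so $R\le2N+1$.

Take a symmetric set $\mathcal E$ of integers that contains $0$, has $m\le2n_0+3$ elements, and satisfies $\max\mathcal E\le N+n_0$. Define the real polynomial
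$$
P(\varphi)=\sum_{n\in\mathcal E}p_{-n}e^{in\varphi}.
$$
Its constant coefficient is $N$. By (D1), the set where $|P|<(C_*(4N+2))^{1-m}$ has measure at most $1/(4N+2)$. This set carries at most half the mass of $R$, so $\langle RP^2\rangle\ge N^{-C}$.

Since $R$ vanishes at each $\varphi_k$,
$$
0=\sum_k(RP)(\varphi_k)=\langle RP^2\rangle+\sum_{n\notin\mathcal E}\widehat{(RP)}_n\,p_n .
$$
The last sum involves only $|n|\le N+\max\mathcal E$, and $|\widehat{(RP)}_n|\le mN$. Thus some positive $n\notin\mathcal E$ in this range has $|p_n|\ge N^{-C}$.

Apply this first to $\mathcal E=\{-n_0,\dots,n_0\}$ to obtain $n_1$. Then add $\pm n_1$ to $\mathcal E$ to obtain $n_2$. ∎

We now prove (6) on windows of length $2N^2$. After a time shift, the window is $\mathcal I=[-N^2,N^2]$. Assume for now that $K\ge5$.

**Comparison with uncoupled neurons.** Near a hyperbolic attracting planar cycle there are smooth coordinates $(\vartheta,r)$ in which the cycle is $r=0$ and the isolated neuron satisfies $\dot\vartheta=1$ and $d|r|/dt\le-|r|/C$. Here $\vartheta$ is the asymptotic phase. Choose $r_0$ so that the closed $r_0$-neighbourhood of the cycle lies in this chart.

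The coupling acting on each neuron is $O(\sigma N)$. Since the solution stays in the chart for all real times, $|r_k|\le C\sigma N$ and $|\dot\vartheta_k-1|\le C\sigma N$. Hence there are real $s_k$ with
$$
|X_k(t)-X^0(t+s_k)|\le C\sigma N^3,\qquad t\in\mathcal I .
$$

Lemma 3 applies at each $t_0\in\mathcal I$, with phases $t_0+s_k$ and $\eta=C\sigma N^3$. Indeed, the left sides of its second and third hypotheses are $O(\sigma N^{5/2})$ and $O(\sigma N^{3/2})$. Putting $S^0(t)=c\sum_ku^0(t+s_k)$, we obtain
$$
|S-S^0|\le C\sigma N^6\quad\text{for }\operatorname{Re}t\in\mathcal I,\ |\operatorname{Im}t|\le\rho_N. \tag{D2}
$$

**Choice of a harmonic.** We have $\hat S^0_n=c\hat u^0_np_n$, where $\varphi_k=\omega s_k$. By (4), we can fix $n_0$ so that $|\hat u^0_n|\ge C^{-1}n^{-1/2}e^{-\Lambda n}$ for $n>n_0$.

Let $|\xi|=1$ and $\psi=\xi^{\mathrm T}z$. By Lemmas 2 and 4, either $|\psi|\ge1/2$ everywhere, or there is $n\in[1,2N+n_0]$ with
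$$
|\hat S^0_nQ_\xi(in\omega)|\ge N^{-C_1}e^{-\Lambda n}. \tag{D3}
$$
The constant $C_1$ does not depend on $K$. Only the second case needs further work.

**Extraction of this harmonic.** Put $g(t)=\exp(-in\omega t-t^2/N^2)$. Multiply (A1) by $g$ and integrate by parts. The boundary terms and the contribution of the constant are $O(e^{-N^2/C})$, so
$$
\int_{\mathcal I}\psi\,H(-p)g\,dt=\int_{\mathcal I}S\,Q_\xi(-p)g\,dt+O(e^{-N^2/C}). \tag{D4}
$$
Gaussian integration of the Fourier series of $S^0$ gives
$$
\int_{\mathcal I}S^0Q_\xi(-p)g\,dt=\sqrt\pi N\,\hat S^0_nQ_\xi(in\omega)+O(e^{-N^2/C}),
$$
because harmonic $j$ receives the factor $\exp(-(j-n)^2\omega^2N^2/4)$.

For the term with $S-S^0$, move the contour to $\operatorname{Im}t=-\rho_N$. On this line $|e^{-in\omega t}|\le Ce^{-\Lambda n}$ and $|Q_\xi(-p)g|\le CN^3|g|$. The vertical sides contribute $O(e^{-N^2/C})$. By (D2), this term is at most
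$$
C\sigma N^{10}e^{-\Lambda n}+O(e^{-N^2/C}).
$$

Take $K=C_1+11$. By (D3), the right side of (D4) then has modulus at least $N^{-C_1}e^{-\Lambda n}$ for large $N$. The left side is at most $CN^{7/2}\|\psi\|_{L^2(\mathcal I)}$. Since $n\le2N+n_0$,
$$
\int_{\mathcal I}(\xi^{\mathrm T}z)^2dt\ge N^{-C}e^{-4\Lambda N}.
$$
This is (6), and Lemma 1 gives the upper bound on $t_{id}$.

The ring wave with $\sigma\le N^{-K}$ belongs to the class considered. Part 1 of Theorem 1 therefore gives the matching lower bound on the supremum. ∎

## Appendix E. Proof of Theorem 3

Let $\Pi_N$ be the projection onto the nonzero harmonics divisible by $N$, and put $\kappa=\varepsilon(b-b')$. Consider
$$
\nu Y'=F(Y)+\operatorname{diag}(\nu/\omega-1,\ \kappa)\,\Pi_NY .
$$
The norm of $\Pi_N$ from $H^1$ to $L^2$ is at most $1/N$, and $\|\Pi_NY^0\|_{L^2}\le Ce^{-\Lambda N}$ by Proposition 1. By (C1), there is a solution $Y=(Y_1,Y_2)$, $\nu$ within $Ce^{-\Lambda N}$ of $(Y^0,\omega)$.

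Set $\lambda=\omega/\nu$, $h=2\pi/N$ and
$$
u_k=\lambda^{1/2}Y_1(\omega t+kh),\qquad v_k=\lambda^{3/2}Y_2(\omega t+kh)+d,
$$
where $d=(1-\lambda^{3/2})I_{ext}+(1-\lambda)\lambda^{1/2}\langle Y_1\rangle$.

Denote averages over neurons by bars. Since $N^{-1}\sum_kY(\cdot+kh)=\langle Y\rangle+\Pi_NY$, substitution gives
$$
\dot u_k=u_k-u_k^3/3-v_k+I_{ext}+(1-\lambda)(\bar u-u_k),
$$
$$
\dot v_k=\lambda^2\varepsilon\big(u_k-a_N-(b'/\lambda)v_k\big)+\lambda\kappa(\bar v-v_k),
$$
where the bounded number $a_N$ collects the constant terms. This is (1) on the complete graph, with
$$
\sigma=1/N,\quad B_N=\operatorname{diag}(1-\lambda,\lambda\kappa),\quad \varepsilon_N=\lambda^2\varepsilon,\quad b_N=b'/\lambda .
$$
The frequency is exactly $\omega$ and $\lambda=1+O(e^{-\Lambda N})$. Hence (7) holds for all times.

Let $y_k,\tilde y_k$ be the signals for two values of $b'$. The Kullback–Leibler divergence between the laws of their noisy records on $[0,t]$ is
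$$
\frac12\sum_k\int_0^t|y_k-\tilde y_k|^2ds\le CNte^{-2\Lambda N}.
$$
A test with the stated errors requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. ∎

## Appendix F. Proof of Theorem 4

With $w=v-I_{ext}$, the neuron is
$$
\dot u=u-u^3/3-w,\qquad \dot w=\varepsilon(u-bw-J).
$$
Its singular cycle consists of the arcs $w=u-u^3/3$, $1\le|u|\le2$, and two jumps at $w=\pm2/3$. Since $|J|<1-2b/3$, the slow flow on both arcs runs toward the folds without stopping. At the folds, $|\dot w|=\varepsilon(1-2b/3\mp J)$.

We use two classical results (Mishchenko and Rozov 1980; Krupa and Szmolyan 2001a,b). First, for small $\varepsilon$ there is a locally unique hyperbolic attracting cycle, which tends to the singular cycle in Hausdorff distance. Second, on fixed transversals to the interiors of the jumps, this cycle has $w=\pm(2/3+\delta_\pm)$, where
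$$
\delta_\pm=\Omega_0\big(\varepsilon(1-2b/3\mp J)\big)^{2/3}+o(\varepsilon^{2/3}). \tag{F1}
$$

**The limit $\varepsilon=0$.** Points of the slow arcs are equilibria, so their solutions have no singularities. On the upward jump, $\dot u=(u+1)^2(2-u)/3$, and a time function is
$$
\tau(u)=\frac13\log\frac{u+1}{2-u}-\frac1{u+1}.
$$
In imaginary time $\operatorname{Re}\tau(u)$ is conserved, and it tends to zero as $u\to\infty$. Blow-up is therefore possible only from the unique point $u_*\in(-1,2)$ with $\tau(u_*)=0$.

The solution starting at $u_*$ is
$$
u(t)=-1+\frac3{1+\mathcal W(e^{-1-3t})},
$$
where $\mathcal W$ is the principal branch of the Lambert function (Corless et al. 1996). For $t=iq$ with $0<q<\pi/3$, it is finite and lies in the upper half-plane. It blows up at $q=\pi/3$, where the argument of $\mathcal W$ reaches $-1/e$. The downward jump is symmetric.

**Small $\varepsilon$.** Remove from the cycle two short arcs around the exceptional points $\pm(u_*,-2/3)$. By compactness and continuous dependence, solutions from all remaining points continue vertically to height $2>\pi/3$.

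Now start at $(u_*,w)$, with $(w,\varepsilon)$ near $(-2/3,0)$. Follow the solution almost to $i\pi/3$, and then use the regular system (B1). This shows that, in a fixed neighbourhood of the segment $[0,i\pi/3]$, the solution has exactly one singular point $t_*(w,\varepsilon)$. It depends analytically on $(w,\varepsilon)$. Thus
$$
t_*(w,\varepsilon)=\int_{u_*}^{\infty}\frac{du}{u-u^3/3-w}+O(\varepsilon).
$$
The path lies in the upper half-plane and stays away from $-1$. We may deform it to the real half-line, indented above the root $u_+(w)$ near $2$. The half-residue gives
$$
\operatorname{Im}t_*=\frac{\pi}{u_+(w)^2-1}+O(\varepsilon).
$$

For $w=-2/3-\delta$ we have $u_+=2+\delta/3+O(\delta^2)$. The two jumps therefore produce singularities at heights
$$
\frac\pi3-\frac{4\pi}{27}\delta_\pm+O(\varepsilon).
$$
Each jump occurs once per period. Since $J\ne0$, (F1) shows that the heights differ for small $\varepsilon$. This proves (U), and the smaller height is the stated value of $\rho$. The last assertion follows from Theorem 1 and $4\Lambda=8\pi\rho/T$. ∎
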